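# Exact Safety-Constrained Policy Transfer for Any Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successor features let an agent estimate the dual variable of a new constrained task from stored policies. We study when this approach can give exact safety and exact optimality. Our main result is a policy iteration scheme for constrained Markov decision processes that sees the dynamics only through successor features. Suppose there are $n$ state–action pairs, the discount is $\gamma$, and every state has initial probability at least $\nu$. The scheme returns an exactly optimal feasible policy and an exactly optimal dual variable after $O\big(n\log\frac{n}{(1-\gamma)\nu}\big)$ policy evaluations. This bound does not depend on the number of constraints, the rewards, the utilities, the thresholds or the transition probabilities, and it needs no Slater condition. It extends to concave objectives, and for two actions no deterministic method can improve it by more than the logarithmic factor. We also analyze a single step of generalized policy improvement. If the source policies have a strictly feasible mixture, some multiplier has a greedy policy that is feasible and at least as good as every feasible mixture. This multiplier can differ from the optimal dual variable, and finding it is PPAD-complete.

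## I. Introduction

Dynamic programming rests on two facts. A greedy step never makes a policy worse, and repeated steps reach an exact optimum. For a fixed discount, the number of steps is polynomial in the numbers of states and actions, whatever the rewards and transition probabilities [4]–[6]. Successor features (SFs) and generalized policy improvement (GPI) turn the first fact into a method for transfer between tasks [2].

Feng, Zhang, Bi and Soh [1] brought this method to constrained Markov decision processes (CMDPs) [3]. Their algorithm, SFT-CoP, estimates the target's dual variable from the source policies and applies GPI to the resulting Lagrangian reward. They bound the loss in Lagrangian value, and they show that their estimate converges to the dual variable of a problem restricted to mixtures of the sources. Two questions remain. Can the greedy policy be guaranteed to satisfy the constraints? And how many more policies must be evaluated before the estimate becomes the true optimal dual variable?

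We answer the first question for all initial distributions, and the second under a coverage condition. Our contributions are:

- **A policy improvement theorem with exact safety.** Some multiplier has a stationary GPI policy that is feasible and dominates all feasible mixtures of the sources (Theorem 1).
- **The complexity of this step.** Binary search suffices for one constraint. In general the problem is PPAD-complete, even with a single source policy (Theorem 2).
- **Exact termination, independent of the constraints.** In our main result, a near-linear number of SF evaluations, each followed by a convex dual estimate, solves the target task exactly (Theorem 3). This scheme avoids the hard step above.

## II. Preliminaries

**Constrained MDP.** The state and action sets $\mathcal S,\mathcal A$ are finite. The transition kernel is $P$, the initial distribution is $\mu$, and the discount is $\gamma\in(0,1)$. Put $n=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. The occupancy measure of a policy is
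$$x^\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,a_t=a).$$
It has total mass $H$, and we write $\rho^\pi(s)=\sum_a x^\pi(s,a)$.

A task has rewards $r(s,a)\in\mathbb R$, utilities $c(s,a)\in\mathbb R^m$ and thresholds $\tau\in\mathbb R^m$. With $J_r(\pi)=\sum x^\pi r$ and $J_c(\pi)=\sum x^\pi c$, the problem is
$$J^*=\max_\pi\{J_r(\pi):J_c(\pi)\ge\tau\}.$$
If it is feasible, it has a stationary optimal policy $\pi^*$ [3].

**Successor features.** As in [1], $r$ and $c$ are known linear functions of features $\phi(s,a)$. *Evaluating* a stationary policy $\pi$ means obtaining its exact SF table
$$\psi^\pi(s,a)=\mathbb E_\pi\Big[\sum_t\gamma^t\phi(s_t,a_t)\,\Big|\,s_0=s,a_0=a\Big].$$
The table determines the action values $Q_r^\pi$ and $Q_c^\pi$. A *library* $\mathcal L$ is a finite set of evaluated policies.

**Lagrangians.** For $\omega=(\lambda_0,\lambda)\in\{0,1\}\times\mathbb R_+^m$, define
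$$L(\pi,\omega)=\lambda_0J_r(\pi)+\lambda\cdot(J_c(\pi)-\tau).$$
Let $Q^\pi_\omega$ and $V^\pi_\omega$ be the value functions of the reward $\lambda_0r+\lambda\cdot c$, and let $V^*_\omega$ be its optimal value function. The advantage is $A^\pi_\omega=Q^\pi_\omega-V^\pi_\omega$. When $\lambda_0=1$ we write $\lambda$ for $\omega$. The dual function is $d(\lambda)=\max_\pi L(\pi,\lambda)\ge J^*$, and its minimizers are the optimal dual variables.

For any policy $\pi$ and any stationary policy $y$, the performance difference identity [7] states that
$$L(\pi,\omega)-L(y,\omega)=x^\pi\cdot A^y_\omega. \tag{1}$$

## III. Exact policy transfer for CMDPs

A *lookahead mixture* $\beta$ observes the initial state and draws an action together with a library policy. It plays the action and then follows the policy. Ordinary mixtures of library policies are a special case.

The returns of $\beta$ are linear in its probabilities and can be read from the SF tables. Hence
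$$\max_\beta\{J_r(\beta):J_c(\beta)\ge\tau\} \tag{2}$$
is a linear program in which $P$ does not appear. Its dual function is
$$D(\omega)=\max_\beta L(\beta,\omega)=\sum_s\mu(s)\max_{a}\max_{\pi\in\mathcal L}Q^\pi_\omega(s,a)-\lambda\cdot\tau. \tag{3}$$
If (2) is feasible, its value is $\min_{\lambda\ge0}D(\lambda)$, and the minimum is attained. A minimizer is the dual estimate of [1] with one step of lookahead added. If (2) is infeasible, Farkas' lemma gives $\lambda\ge0$ with $D(0,\lambda)<0$.

All proofs are in the Appendix.

### A. Safe generalized policy improvement

Give each action the score $G_\lambda(s,a)=\max_{\pi\in\mathcal L}Q^\pi_\lambda(s,a)$. A stationary policy is *$\lambda$-greedy* if at every state it uses only actions of maximal score. This is the transfer rule of [1], with random tie-breaking allowed. We call $(\lambda,\pi)$ a *safe pair* if $\lambda\ge0$, the policy $\pi$ is $\lambda$-greedy, and
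$$J_c(\pi)\ge\tau,\qquad \lambda\cdot(J_c(\pi)-\tau)=0.$$

**Assumption 1** (Strict feasibility of the library). Some lookahead mixture satisfies every constraint with slack at least $\xi>0$.

**Theorem 1.** *Under Assumption 1, a safe pair exists. Every safe pair $(\lambda,\pi)$ satisfies*
$$J_r(\pi)\ \ge\ D(\lambda)\ \ge\ J_r(\beta)$$
*for all feasible lookahead mixtures $\beta$. Moreover,*
$$J^*-J_r(\pi)\le\gamma\min_{\pi'\in\mathcal L}\|V^*_\lambda-V^{\pi'}_\lambda\|_\infty .$$

The policy class of [1] therefore contains a policy with the desired guarantee: no constraint violation, and a bound on the actual reward. The multiplier, however, solves a fixed-point problem. Section V shows that it can differ from both the library's estimate and the target's optimal dual variable.

**Proposition 1.** *If $m=1$ and Assumption 1 holds, the multiplier of a safe pair can be found from the library's tables and $O(\log(2n|\mathcal L|))$ evaluations of $J_c$. Its policy need randomize in at most one state.*

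With many constraints, the step is as hard as computing a Nash equilibrium.

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. Given an explicit rational CMDP and a library satisfying Assumption 1, finding a safe pair is PPAD-complete.*

*Hardness holds with two actions, one source policy, uniform $\mu$, rewards in $\{0,1\}$ and utilities of magnitude at most $41/\gamma$. It persists if we ask only for $\lambda\ge0$ and a stationary policy such that, with $\epsilon=\gamma/100$:*

1. *at every state, actions whose score is within $\epsilon$ of the maximum have total probability at least $1-\epsilon$;*
2. *no constraint is violated by more than $1/(2|\mathcal S|)$.*

The difficulty comes from requiring a greedy policy for one multiplier shared by all states. The CMDP itself is a linear program.

### B. Exact dual estimation

We now keep the convex estimate (3) and enlarge the library until that estimate is exact. Assumption 1 is no longer needed, and the initial library may be empty.

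**Assumption 2** (Coverage). $\mu(s)\ge\nu>0$ for every state $s$.

> **Algorithm 1: Exact dual estimation with SFs**
>
> Set $K_1=[0,2H]^{\mathcal S\times\mathcal A}$ and $\delta=\nu/(2n)$. For $t=1,2,\dots$:
>
> 1. Let $z$ be the centroid of $K_t$. Call $(s,a)$ *kept* if $z(s,a)\ge\delta$. The *probe* $y$ plays the kept actions at each state with probabilities proportional to $z(s,a)$. Where no action is kept, it plays any action.
> 2. Evaluate $y$ and add it to $\mathcal L$.
> 3. If (2) is feasible, compute an optimal $\beta_t$ and a minimizer $\lambda$ of $D$, and set $\omega=(1,\lambda)$. Otherwise choose $\omega=(0,\lambda)$ with $D(\omega)<0$.
> 4. Let $\alpha=\max_{s,a}A^y_\omega(s,a)$. If $\alpha=0$, stop and return the result of Step 3.
> 5. Set $g(s,a)=A^y_\omega(s,a)/\alpha$ on kept pairs and $g(s,a)=1$ on all others. Put $K_{t+1}=K_t\cap\{x:g\cdot x\ge g\cdot z\}$.

**Theorem 3.** *Suppose the target task is feasible and Assumption 2 holds. Then Algorithm 1 stops within*
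$$1+7n\ln\frac{4n}{(1-\gamma)\nu} \tag{4}$$
*rounds. It returns an exactly optimal feasible policy and an exactly optimal dual variable. From the first round in which (2) is feasible, the policies $\beta_t$ are feasible and their rewards are nondecreasing.*

The algorithm also decides feasibility. The target is infeasible exactly when (2) is still infeasible upon stopping or upon reaching the bound (4).

The proof rests on one observation. An inexact dual estimate yields a halfspace that contains the unknown optimal occupancy measure. Very negative advantages could make the margin of this halfspace arbitrarily small after normalization. Steps 1 and 5 remove them, and the margin that remains depends only on $n$, $H$ and $\nu$. The sets $K_t$ therefore lose volume geometrically while always containing a fixed cube.

The next result gives two variants. The first allows a fixed initial state, as in [1].

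**Proposition 2.** *Let the target task be feasible. The bound (4) and the exactness of the output hold in each of the following cases.*

*(a) Replace Assumption 2 by the condition that $\rho^\pi(s)\ge\nu>0$ for all stationary $\pi$ and all $s$. In Step 2, also evaluate and add the $n$ policies obtained from $y$ by forcing one action at one state. Ordinary mixtures and the original dual estimate of [1] may then be used in Step 3.*

*(b) Under Assumptions 1 and 2, replace Step 3 by the computation of any safe pair. Every round then produces a feasible stationary greedy policy.*

For example, suppose every deterministic stationary policy can reach every state from the fixed start, and every nonzero transition probability is at least $p_{\min}$. Then (a) applies with $\nu=(\gamma p_{\min})^{|\mathcal S|}$. The number of evaluations is polynomial in the encoding length of the dynamics alone.

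Since (4) does not involve $m$, finite termination extends to curved constraints and nonlinear objectives [10]. Write $\Psi^\pi=\sum x^\pi\phi$.

**Proposition 3.** *Let $f$ be a closed proper concave function, with the value $-\infty$ encoding constraints. Suppose Assumption 2 holds and some lookahead mixture $\beta$ of the sources has $\Psi^\beta$ in the relative interior of $\operatorname{dom}f$. If Step 3 maximizes $f(\Psi^\beta)$ and uses the supporting linear reward in place of the Lagrangian reward, then the algorithm finds an exact maximizer of $f(\Psi^\pi)$ within (4) rounds.*

Linear dependence on the number of states is unavoidable.

**Proposition 4.** *For every even $|\mathcal S|\ge4$, a deterministic algorithm that sees the dynamics only through SF evaluations needs at least $|\mathcal S|/2-1$ evaluations in the worst case to find an optimal policy. This holds with two actions, uniform $\mu$, any discount and no constraints.*

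**Computation and warm starts.** Centroids are used only to shorten the proof. Each round acts as a separation oracle, so the cutting-plane methods of [8], [9] give the same order of rounds with polynomial-time updates. Each round also solves the linear program (2). Some such step is necessary, since (2) is the entire problem when there is only one state.

A normalized natural policy gradient update also terminates exactly. Its bound is larger in the worst case, but it shrinks when a source policy is close to the target optimum.

**Proposition 5.** *Assume the hypotheses of Theorem 3, and set $\delta=\nu/(8H|\mathcal A|)$ and $\eta=\delta\nu/(4H)$. Start from any stationary policy $z_1$ with full support, such as a smoothed source policy. In Step 1, obtain $y$ from $z_t$ by deleting probabilities below $\delta$ and renormalizing. Replace Step 5 by*
$$z_{t+1}(a|s)\propto z_t(a|s)\exp\big(\eta A^y_\omega(s,a)/\alpha\big).$$
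*The algorithm then returns an exact optimum within*
$$1+\frac{64H^2|\mathcal A|}{\nu^3}\sum_s\rho^{\pi^*}(s)\,\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,z_1(\cdot|s)\big)$$
*rounds.*

## IV. Related work

**Exact dynamic programming.** Ye [4] proved that policy iteration is strongly polynomial for a fixed discount. Later work [5], [6] improved the bound to $O(nH\log H)$ iterations. Ye's earlier interior-point method [11] depends only logarithmically on $H$. Recent papers accelerate exact unconstrained solvers [12] and extend policy iteration bounds to robust MDPs [13]. These results do not cover constraints on expected returns. The usual action-elimination argument meets an obstacle there, because a feasible policy may need to play a very bad action with an arbitrarily small probability.

When $P$ is given explicitly, parametric search handles a fixed number of side constraints, with an exponent that grows with their number [14]. A recent preprint announces a strongly polynomial algorithm for general linear programming [15]. These methods operate on the full model, whereas Theorem 3 bounds the number of policy evaluations. For linear programs given by a general separation oracle, no deterministic bound depending only on the dimension is possible [16].

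**Algorithms for CMDPs.** Primal–dual policy methods have rates polynomial in the inverse accuracy [17], [18]. The closest algorithm is that of Gladin et al. [19], who obtain linear convergence by running a cutting-plane method on the multipliers. Their bound depends on the number of constraints, the Slater margin and the accuracy. We cut in the space of occupancy measures instead, which under coverage removes all three dependencies. We know of no earlier evaluation bound for CMDPs with this property.

**Safe improvement and transfer.** CPO [20] and Lyapunov methods [21] seek to preserve feasibility by restricting the improvement step. It is known that a maximizer of the Lagrangian can be infeasible even at the optimal multiplier [22]. That failure is caused by ties, while the failure in Section V occurs without ties. Girstl et al. [23] combine successor representations with a multiplier tuned from observed costs. Theorems 1 and 2 describe the fixed point that such tuning would seek if the library were frozen.

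**Techniques used from earlier work.** The restricted dual comes from [1] and is a form of Dantzig–Wolfe decomposition [24]. Using initial mass to convert an advantage into a gain follows [4], [7]. The volume argument is the classical center-of-gravity method, and the potential in Proposition 5 is standard [26]. The price adjustment in Theorem 1 follows existence proofs for market equilibria [27]. The new step in Theorem 3 is Lemma 4, which turns any inexact dual estimate into a cut whose margin is independent of the task.

## V. A worked example

**Does the optimal dual variable make GPI safe?** Not always, even with exact SFs. Take $\gamma=1/2$, an initial state $s_0$, two further states $u,v$, and an absorbing sink.

- At $s_0$, action 0 leads to $u$. Action 1 leads to $v$ and pays $(r,c)=(-2,1)$.
- At $u$ and $v$, both actions lead to the sink. Action 1 pays $(6,-2)$ at $u$ and $(6,0)$ at $v$.
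- All other payments are zero. The only source policy always plays action 0, and $\tau=-1/2$.

The deterministic policies have returns $(0,0)$, $(3,-1)$, $(-2,1)$ and $(1,1)$. Thus $J^*=5/2$, and the unique optimal dual variable is $1$. The estimate of [1] is $0$ at every state.

Action 0 has score zero everywhere. Action 1 has scores $\lambda-2$, $6-2\lambda$ and $6$ at $s_0$, $u$ and $v$. For every $\lambda<2$, the greedy policy therefore has returns $(3,-1)$ and violates the constraint. The safe multiplier is $\lambda=2$. Playing action 1 at $s_0$ with probability $1/4$ then gives the optimal returns $(5/2,-1/2)$.

## VI. Conclusions and Future Work

Both policy improvement and exact termination have counterparts for CMDPs. A safe greedy step exists whenever the library is strictly feasible, although finding it is PPAD-complete. Under coverage, convex dual estimates reach the exact optimum after a number of SF evaluations that does not depend on the constraints.

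Three limitations remain. Our termination bounds need coverage, and we do not know how to remove it for a fixed initial state when some policies avoid part of the state space. They also assume exact SF tables. Finally, the probes need not be feasible, so in a safety-critical application they would have to be evaluated in a simulator.

## Appendix: Proofs of the results

### A. Proof of Theorem 1

We first recall the GPI theorem [2] in the form we need.

**Lemma 1.** *Every $\lambda$-greedy policy $\pi$ satisfies $L(\pi,\lambda)\ge D(\lambda)$.*

*Proof.* Put $W(s)=\max_aG_\lambda(s,a)$, so that $W\ge V^{\pi'}_\lambda$ for every $\pi'\in\mathcal L$. If $a$ is greedy at $s$ and $\pi'$ attains its score, then
$$W(s)=Q^{\pi'}_\lambda(s,a)\le r(s,a)+\lambda\cdot c(s,a)+\gamma\sum_{s'}P(s'|s,a)W(s').$$
Averaging over $\pi$ and iterating gives $W\le V^\pi_\lambda$. Now average over $\mu$ and subtract $\lambda\cdot\tau$. ∎

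Let $R=\|r\|_\infty$ and $\Lambda=1+2RH/\xi$. Assumption 1 gives $D(\lambda)\ge-RH+\xi\|\lambda\|_1$. If $\pi$ is $\lambda$-greedy and $\lambda\cdot(J_c(\pi)-\tau)\le0$, then Lemma 1 gives $D(\lambda)\le J_r(\pi)\le RH$. Hence, for every $\lambda$-greedy $\pi$,
$$\lambda\cdot(J_c(\pi)-\tau)\le0\quad\Longrightarrow\quad\|\lambda\|_1<\Lambda. \tag{5}$$

**The fixed-point map.** On the polytope $\{x\ge0:\sum x=H\}\times[0,\Lambda]^m$, define
$$\rho_x(s)=\mu(s)+\gamma\sum_{s',a'}P(s|s',a')x(s',a').$$
Map $(x,\lambda)$ to $(x',\lambda')$ as follows.

- The vector $x'(s,\cdot)$ is the Euclidean projection of $v=x(s,\cdot)+G_\lambda(s,\cdot)$ onto the nonnegative vectors with sum $\rho_x(s)$.
- The number $\lambda'_k$ is $\lambda_k-(x\cdot c_k-\tau_k)$, clipped to $[0,\Lambda]$.

Explicitly, $x'(s,a)=\max(v_a-\theta_s,0)$, where
$$\theta_s=\max_{1\le j\le|\mathcal A|}\frac{(\text{sum of the $j$ largest entries of }v)-\rho_x(s)}{j}. \tag{6}$$
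The map is continuous. It preserves the polytope because $\sum_s\rho_x(s)=1+\gamma H=H$. By Brouwer's theorem it has a fixed point $(x,\lambda)$.

**Fixed points are safe pairs.** At a fixed point, $G_\lambda(s,a)\le\theta_s$, with equality whenever $x(s,a)>0$. Also $\sum_ax(s,a)=\rho_x(s)$. Let $\pi(a|s)=x(s,a)/\rho_x(s)$ where $\rho_x(s)>0$, and let $\pi$ play any greedy action elsewhere. Then $\pi$ is $\lambda$-greedy. Its discounted flow equations have a unique solution, so $x=x^\pi$.

The condition $\lambda'=\lambda$ forces $\lambda_k=0$ when constraint $k$ has positive slack, and $\lambda_k=\Lambda$ when it is violated. Thus $\lambda\cdot(J_c(\pi)-\tau)\le0$. By (5), no coordinate equals $\Lambda$. No constraint is violated, and $(\lambda,\pi)$ is a safe pair.

**The guarantees.** For any safe pair and any feasible $\beta$,
$$J_r(\pi)=L(\pi,\lambda)\ge D(\lambda)\ge L(\beta,\lambda)\ge J_r(\beta).$$
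Finally, $J^*-J_r(\pi)\le d(\lambda)-D(\lambda)$. For each $\pi'\in\mathcal L$, the right side is at most $\|Q^*_\lambda-Q^{\pi'}_\lambda\|_\infty\le\gamma\|V^*_\lambda-V^{\pi'}_\lambda\|_\infty$. ∎

### B. Proof of Proposition 1

At each state, the maximal score is the upper envelope of $|\mathcal A||\mathcal L|$ lines in $\lambda$. Sweep $\lambda$ from $0$ to $\Lambda$, and at each breakpoint change the greedy action one state at a time. This produces a list of at most $n|\mathcal L|+1$ deterministic policies. Consecutive policies differ in at most one state and are greedy for a common multiplier.

If the first policy is feasible, it forms a safe pair with $\lambda=0$. The last policy is $\Lambda$-greedy, so it is feasible by (5). In the remaining case, binary search maintains an infeasible left endpoint and a feasible right endpoint until they are adjacent. This requires no monotonicity. By continuity, some randomization at the one state where they differ meets the constraint with equality. With their common multiplier, it forms a safe pair. ∎

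### C. Proof of Theorem 2

We use two published results.

**Lemma 2.**

*(i) [28] Consider a map from a rational polytope to itself, given by a circuit with rational constants, addition, subtraction, maximum, minimum and multiplication by rational constants. Finding an exact fixed point is in PPAD.*

*(ii) (Threshold games [29], [30].) Given a directed graph on $\{1,\dots,N\}$ with in-degrees and out-degrees at most two, the following problem is PPAD-hard. Find $p\in[0,1]^N$ such that, with $\sigma_k=\sum_{j\to k}p_j$,*
$$\sigma_k<\tfrac38\ \Rightarrow\ p_k\ge\tfrac78,\qquad \sigma_k>\tfrac58\ \Rightarrow\ p_k\le\tfrac18.$$

**Membership.** The library's action values and a valid $\xi$ can be computed in polynomial time. By (6) and a sorting network, the map in Appendix A has a polynomial-size circuit of the kind in Lemma 2(i). Each of its fixed points gives a safe pair.

**The reduction.** Given a threshold game, create states $u_k,v_k,v'_k$ for each vertex $k$, together with an absorbing sink. The actions are 0 and 1, and $\mu$ is uniform. Action 1 at $u_j$ moves to $v_k$ with probability $1/2$ for each edge $j\to k$. All remaining transition probability goes to the sink.

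Put $M=32/\gamma$ and $B=M+17/2$. The reward and the features $f_1,\dots,f_N$ vanish except as follows.

| State and action | $r$ | $f_k$ |
|---|---|---|
| $(u_k,1)$ | $0$ | $1$ |
| $(v_k,1)$ | $1$ | $M$ |
| $(v'_k,1)$ | $1$ | $-B$ |

The utilities are $f_k$ and $-f_k$ for each $k$, all with threshold $-1/(2|\mathcal S|)$. The source always plays action 0. Its state values are zero, so Assumption 1 holds. It is also optimal for the source task with reward $-r$ and the same constraints.

Let $(\lambda,\pi)$ satisfy the two relaxed conditions of Theorem 2, as every safe pair does. Let $\ell_k$ be the multiplier of $f_k$ minus that of $-f_k$. Action 0 has score zero everywhere. Action 1 has scores
$$\ell_k\ \text{ at }u_k,\qquad 1+M\ell_k\ \text{ at }v_k,\qquad 1-B\ell_k\ \text{ at }v'_k.$$
Let $p_k,q_k,q'_k$ be its probabilities at these three states. Their occupancies, multiplied by $|\mathcal S|$, are $1$, $1+\gamma\sigma_k/2$ and $1$. Approximate feasibility therefore says that
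$$F_k:=p_k+(M+16\sigma_k)q_k-Bq'_k\in[-1,1].$$
Note that $B\epsilon\le(M+10)\epsilon\le0.42$.

*Suppose $\sigma_k<3/8$.* If $\ell_k\le\epsilon$, the score of action 1 at $v'_k$ is at least $0.58>\epsilon$, so $q'_k\ge1-\epsilon$. Then
$$F_k<1+M+6-B+B\epsilon\le-1.08,$$
a contradiction. Hence $\ell_k>\epsilon$, and $p_k\ge1-\epsilon$.

*Suppose $\sigma_k>5/8$.* If $\ell_k\ge-\epsilon$, the score of action 1 at $v_k$ is at least $0.68>\epsilon$, so $q_k\ge1-\epsilon$. Then
$$F_k>(M+10)(1-\epsilon)-B\ge1.08,$$
again a contradiction. Hence $\ell_k<-\epsilon$, and $p_k\le\epsilon$.

Thus $p$ solves the threshold game. ∎

### D. Proof of Theorem 3

Fix an optimal policy $\pi^*$, and write $x^*=x^{\pi^*}$. The next two lemmas hold for every $z\in[0,2H]^n$, whether or not it is a centroid.

**Lemma 3.** *In every round, $x^*\cdot A^y_\omega\ge\nu\alpha$. If $\alpha=0$, then $\lambda_0=1$, and both $\beta_t$ and $\lambda$ are optimal for the target task.*

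*Proof.* At each state, $A^y_\omega(s,\cdot)$ has mean zero under $y$, so its maximum is nonnegative. Since $y\in\mathcal L$, equation (3) and Assumption 2 give
$$D(\omega)\ge L(y,\omega)+\sum_s\mu(s)\max_aA^y_\omega(s,a)\ge L(y,\omega)+\nu\alpha. \tag{7}$$
By Step 3 and the feasibility of $\pi^*$,
$$\begin{aligned}
D(\omega)&=J_r(\beta_t)\le J^*\le L(\pi^*,\omega)&&\text{if }\lambda_0=1,\\
D(\omega)&<0\le L(\pi^*,\omega)&&\text{if }\lambda_0=0.
\end{aligned} \tag{8}$$
Combining (1), (7) and (8) proves the first claim.

If $\alpha=0$, then (1) shows that $y$ maximizes $L(\cdot,\omega)$ over all policies. Hence
$$L(\pi^*,\omega)\le L(y,\omega)\le D(\omega).$$
This excludes the second line of (8) and forces equality throughout the first. Therefore $J_r(\beta_t)=J^*$ and $d(\lambda)=L(y,\lambda)=J^*$. ∎

**Lemma 4** (A cut with a uniform margin). *Let $h=\nu^2/(16Hn^3)$ and $C=x^*+[0,h]^n$. In every round with $\alpha>0$,*
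$$g\cdot z\le\frac\nu2\qquad\text{and}\qquad g\cdot x\ge\frac{3\nu}4\quad\text{for all }x\in C.$$

*Proof.* On kept actions, $y$ is proportional to $z$. The advantage has mean zero under $y$, so at every state $s$,
$$\sum_{a:\,(s,a)\text{ kept}}z(s,a)g(s,a)=0. \tag{9}$$
Each remaining pair contributes less than $\delta$ to $g\cdot z$. Thus $g\cdot z\le n\delta=\nu/2$.

Every entry of $A^y_\omega/\alpha$ is at most 1, so $g\ge A^y_\omega/\alpha$ entrywise. Since $x^*\ge0$, Lemma 3 gives $g\cdot x^*\ge\nu$.

Only kept pairs can have $g(s,a)<0$. The positive terms in (9) sum to at most $2Hn$, and a kept pair has $z(s,a)\ge\delta$. Consequently
$$g(s,a)\ge-\frac{2Hn}{\delta}=-\frac{4Hn^2}{\nu}$$
for all pairs. For $x\in C$ it follows that
$$g\cdot x\ge\nu-nh\cdot\frac{4Hn^2}{\nu}=\frac{3\nu}4.\qquad∎$$

**Lemma 5** (Grünbaum [25]). *A closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

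We can now prove the theorem. Since $x^*\in[0,H]^n$ and $h\le H$, we have $C\subseteq K_1$. By Lemma 4, each $g$ is nonzero and no cut removes a point of $C$. If $T$ rounds pass without stopping, then
$$h^n\le\operatorname{vol}(K_{T+1})\le(1-1/e)^T(2H)^n.$$
We have $-\ln(1-1/e)>3/7$. Since $\nu\le H$, we also have
$$\frac{2H}h=\frac{32H^2n^3}{\nu^2}\le\Big(\frac{4nH}\nu\Big)^3.$$
Hence $T\le7n\ln(4nH/\nu)$, which proves (4). The output is exact by Lemma 3. The feasible set of (2) only grows with the library, which proves the last claim. ∎

### E. Proofs of Propositions 2 and 3

In each case it suffices to reprove Lemma 3. The rest of Appendix D is unchanged.

*Proposition 2(a).* Let $(s,a)$ attain $\alpha$, and let $y'$ be $y$ with action $a$ forced at $s$. Since $y'\in\mathcal L$, identity (1) gives
$$D(\omega)\ge L(y',\omega)=L(y,\omega)+\rho^{y'}(s)\alpha\ge L(y,\omega)+\nu\alpha.$$
This replaces (7). If only ordinary mixtures are used, $D(\omega)$ becomes $\max_{\pi\in\mathcal L}L(\pi,\omega)$, and both this inequality and (8) still hold.

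*Proposition 2(b).* Assumption 1 persists as the library grows. For a safe pair $(\lambda,\pi)$, Theorem 1 gives
$$D(\lambda)\le J_r(\pi)\le J^*\le L(\pi^*,\lambda).$$
This replaces (8).

*Proposition 3.* The feature expectations of lookahead mixtures form a polytope $R_t$ that meets the relative interior of $\operatorname{dom}f$. Let $\Psi_t$ maximize $f$ over $R_t$. The optimality condition for a polyhedral constraint set [31, Thm. 27.4] gives a supergradient $w$ of $f$ at $\Psi_t$ such that $\Psi_t$ also maximizes $w\cdot\Psi$ over $R_t$. The supporting reward is $w\cdot\phi$.

Let $\pi^*$ maximize $f(\Psi^\pi)$, and put $\Psi^*=\Psi^{\pi^*}$. Concavity and the argument for (7) give
$$w\cdot\Psi^*\ \ge\ w\cdot\Psi_t+f(\Psi^*)-f(\Psi_t)\ \ge\ w\cdot\Psi_t\ \ge\ w\cdot\Psi^y+\nu\alpha.$$
By (1), this is the first claim of Lemma 3. If $\alpha=0$, then $w\cdot\Psi^*\le w\cdot\Psi^y$. Equality holds throughout, and $f(\Psi_t)=f(\Psi^*)$. ∎

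### F. Proof of Proposition 4

Put $N=|\mathcal S|/2-1$, and use states $s_k,s'_k$ for $0\le k\le N$. The states $s_0,s'_0$ are absorbing. The only feature is the reward, which is 1 at $s_0$ and 0 elsewhere.

For $k\ge1$, a hidden action $b_k$ leads from $s_k$ to $s_{k-1}$, and the other action leads to $s'_{k-1}$. From $s'_k$, both actions lead to $s_{k-1}$ with a hidden probability $q_k\le1/2$, and to $s'_{k-1}$ otherwise.

For a stationary policy $y$, the differences $\Delta_k=V^y(s_k)-V^y(s'_k)$ satisfy
$$\Delta_0=H,\qquad\Delta_k=\gamma\big(y(b_k|s_k)-q_k\big)\Delta_{k-1}.$$
By induction, the differences of the optimal values are positive. Thus $b_k$ is the unique optimal action at $s_k$. Since $\mu$ has full support, every optimal policy must play it.

When the algorithm submits its $k$-th policy $y$, an adversary lets $b_k$ be a least likely action of $y$ at $s_k$, and sets $q_k=y(b_k|s_k)$. Then $\Delta_k=0$ for this policy. All its action values at level $j>k$ equal $\gamma^{j-k}V^y(s_k)$, whatever the parameters above level $k$ may be. After fewer than $N$ evaluations, both choices of $b_N$ are consistent with every answer. No output is optimal for both. ∎

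### G. Proof of Proposition 5

Lemma 3 holds for any stationary probe. Consider a round with $\alpha>0$, and put $u=A^y_\omega/\alpha$. Then $u\le1$ and $x^*\cdot u\ge\nu$.

Fix a state. At least one action survives deletion, since $\delta<1/|\mathcal A|$. Each surviving action has probability at least $\delta$ under $y$, and $\mathbb E_yu=0$. Hence $u\ge-1/\delta$ on these actions. Expanding $\mathbb E_y[(1-u)(u+1/\delta)]\ge0$ gives $\mathbb E_yu^2\le1/\delta$.

On surviving actions, use $e^v\le1+v+v^2$ for $v\le1$. On deleted actions, whose total probability is at most $|\mathcal A|\delta$, use $e^{\eta u}\le1+2\eta$. The normalizing constant of the update then satisfies
$$Z(s)=\sum_az_t(a|s)e^{\eta u(s,a)}\le1+\frac{\eta^2}\delta+2\eta|\mathcal A|\delta=1+\frac{\eta\nu}{2H}.$$

Let $\Phi_t=\sum_s\rho^{\pi^*}(s)\,\mathrm{KL}(\pi^*(\cdot|s)\,\|\,z_t(\cdot|s))$. Then
$$\Phi_t-\Phi_{t+1}=\eta\,x^*\cdot u-\sum_s\rho^{\pi^*}(s)\ln Z(s)\ge\frac{\eta\nu}2=\frac{\nu^3}{64H^2|\mathcal A|}.$$
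Since $\Phi_t\ge0$, at most $64H^2|\mathcal A|\Phi_1/\nu^3$ rounds have $\alpha>0$. The first round with $\alpha=0$ returns an exact optimum by Lemma 3. ∎
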